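# A short proof of the weighted sum criterion for the Aubin property in multi-objective programming

Claude

*Autonomous unpublished manuscript*

**Abstract**
Rahimi and Soleimani-damaneh proved that the local strictly efficient solution map of a linearly perturbed multi-objective problem has the Aubin property at a point under three assumptions: the objectives are locally convex, the point locally minimizes the weighted sum for exactly one normalized positive weight vector, and this minimizer is full-stable. We give a simpler proof. The weight of a perturbed efficient solution is found by maximizing one continuous function over a small cube. This replaces both the convex scalarization theorem and the sequential argument that locates the weight. Convexity serves only to secure lower semicontinuity, so the theorem also holds when local convexity is replaced by lower semicontinuity near the point.

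**Keywords** Multi-objective programming · Aubin property · Full-stability · Weighted sum scalarization · Lagrangian duality

**Mathematics Subject Classification** 90C29 · 90C31 · 49J53

## 1 Introduction

A basic question of sensitivity analysis is whether solutions move at a bounded rate when the data of a problem are perturbed. For a single objective, Poliquin and Rockafellar [8] studied linear perturbations under the name *tilt-stability*. Levy et al. [7] allowed a further parameter in the objective and called the resulting property *full-stability*.

With several objectives the solution map is set-valued, and the Aubin property takes the place of Lipschitz continuity. Bianchi et al. [1] examined it for the weakly efficient solutions of convex $\mathcal C^{1,1}$ problems in which all objectives receive the same tilt. Rahimi and Soleimani-damaneh [9] treated strictly efficient solutions, extended real-valued objectives and independent tilts, and introduced *Lipschitz-stable* (L-stable) local efficiency. Their central result [9, Theorem 5] concerns locally convex objectives. It says that a full-stable minimizer of a weighted sum is L-stable, provided that its normalized positive weight vector is unique. Their second-order and metric regularity criteria [9, Theorems 6 and 8] are deduced from it.

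The only proof of this theorem known to us is the one in [9]. It first attaches a weight to each perturbed efficient solution by the scalarization theorem for convex problems, which is a separation theorem. That weight may lie anywhere in the simplex, so a second argument must show that it is close to the reference weight. This is done by contradiction, with sequences of radii, matrices, solutions and weights, followed by an averaging step for limit weights with zero entries.

The aim of this note is to avoid both stages. We look for the weight only in a small cube whose lowest vertex is the reference weight, and take a maximizer of one function on that cube. Raising the entries of the maximizer one at a time shows that its weighted sum solution is at least as good as the given efficient solution in every objective. The two points therefore coincide.

This argument uses lower semicontinuity but no convexity. Hence it also proves the theorem for nonconvex objectives that are lower semicontinuous near the point. Since [9] does not assume lower semicontinuity, we derive what is needed from convexity in a short lemma. The passage to the limit in the original proof relies on the same fact without stating it.

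The ingredients have precedents. The function that we maximize is the Lagrangian dual function of the hybrid scalarization; see [3, Chapter 4] for the latter. Recovering primal solutions from a Lagrangian without convexity goes back to Everett [4] and Falk [5], and inequality (9) below is the usual estimate behind Danskin's theorem [2]. The closing step, in which one weight is kept for two perturbations, is taken from [9]. Klemenc and Scagliotti [6] have recently studied weighted sums without convexity from another angle: they show that almost every positive weight selects at most one objective vector.

Section 2 fixes the notation and the two stability notions. Section 3 contains the semicontinuity lemma. Section 4 gives the theorem, its proof and two examples.

## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the Frobenius norm, so $\|C^T\lambda\|\le\|C\|\|\lambda\|$. We write $\mathbb B_n$ for the open unit ball of $\mathbb R^n$, $\mathbb B[\bar x;\delta]$ for the closed ball with center $\bar x$ and radius $\delta$, and $e_j$ for the $j$-th unit vector. The relation $a\leqq b$ means $a_i\le b_i$ for all $i$. The set of vectors with positive entries is $\mathbb R^p_>$, and $\Delta^p_>:=\{\lambda\in\mathbb R^p_>:\sum_i\lambda_i=1\}$.

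Let $f_i:\mathbb R^n\to(-\infty,+\infty]$, $i=1,\dots,p$, and consider

$$
\min\ f(x):=(f_1(x),\dots,f_p(x)). \tag{1}
$$

The value $+\infty$ encodes constraints, so the feasible set is $dom\,f$, the set where all the $f_i$ are finite. Given $\bar x\in dom\,f$ and $\delta>0$, put

$$
X_\delta:=dom\,f\cap\mathbb B[\bar x;\delta].
$$

For $C\in\mathbb R^{p\times n}$, let $M_{\delta,f}(C)$ be the set of *strictly efficient* solutions of the perturbed problem on $X_\delta$. These are the points $x\in X_\delta$ such that

$$
y\in X_\delta,\quad f(y)-Cy\leqq f(x)-Cx\quad\Longrightarrow\quad y=x.
$$

**Definition 1** [9] A point $\bar x\in dom\,f$ is an *L-stable locally efficient solution* of (1) if there are $\delta,L>0$ and neighborhoods $\mathcal U$ of $\bar x$ and $\mathcal W$ of $0_{p\times n}$ such that $\bar x\in M_{\delta,f}(0_{p\times n})$, the mapping $M_{\delta,f}$ has nonempty values on $\mathcal W$, and

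$$
M_{\delta,f}(C)\cap\mathcal U\subseteq M_{\delta,f}(D)+L\|C-D\|\mathbb B_n,\qquad\forall C,D\in\mathcal W. \tag{2}
$$

For $\lambda\in\mathbb R^p_>$ and $v\in\mathbb R^n$, the tilted weighted sum problem is

$$
\mathcal P(\lambda,v):\qquad\min\ \langle\lambda,f(x)\rangle-\langle v,x\rangle .
$$

Its optimal value and its set of minimizers over $X_\delta$ are denoted by $m_\delta(\lambda,v)$ and $M_\delta(\lambda,v)$.

**Definition 2** [7, 9] Let $\bar\lambda\in\mathbb R^p_>$. A point $\bar x\in dom\,f$ is a *full-stable local optimal solution* of $\mathcal P(\bar\lambda,0_n)$ if there are $\delta>0$ and neighborhoods $\Lambda\subseteq\mathbb R^p_>$ of $\bar\lambda$ and $\mathcal V$ of $0_n$ such that $M_\delta(\bar\lambda,0_n)=\{\bar x\}$, the mapping $M_\delta$ is single-valued and Lipschitz on $\Lambda\times\mathcal V$, and $m_\delta$ is Lipschitz there.

## 3 A fact from convex analysis

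The only result that we quote is the subdifferential sum rule [10, Theorem 23.8]. If $g_1,\dots,g_p$ are proper convex functions on $\mathbb R^n$ whose domains have a common relative interior point, then $\partial(\sum_i g_i)(y)=\sum_i\partial g_i(y)$ for all $y$. It enters only through the following lemma, which is not needed when the objectives are lower semicontinuous.

**Lemma 1** *Let $f_1,\dots,f_p$ be convex on an open ball $O$, and let $\lambda\in\mathbb R^p_>$ and $v\in\mathbb R^n$. If $y$ minimizes $\langle\lambda,f(\cdot)\rangle-\langle v,\cdot\rangle$ over $Y:=O\cap dom\,f$, then each $f_i$ is lower semicontinuous at $y$ relative to $dom\,f$.*

*Proof* Let $g_i$ equal $\lambda_if_i$ on $Y$ and $+\infty$ elsewhere. These convex functions have the same nonempty domain, so $v\in\partial(\sum_ig_i)(y)=\sum_i\partial g_i(y)$. Thus each $g_i$ has a subgradient at $y$, which gives $f_i$ an affine minorant on $Y$ that is exact at $y$. □

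## 4 From full-stability to L-stable local efficiency

Case (a) of the next theorem is [9, Theorem 5]. Case (b) requires no convexity.

**Theorem 1** *Let $\bar x\in dom\,f$. Assume that, on some open ball $O$ centered at $\bar x$, either*

*(a) all the $f_i$ are convex, or*

*(b) all the $f_i$ are lower semicontinuous.*

*Let $\bar\lambda$ be the only vector in $\Delta^p_>$ for which $\bar x$ is a locally optimal solution of $\mathcal P(\bar\lambda,0_n)$. If this solution is full-stable, then $\bar x$ is an L-stable locally efficient solution of (1).*

*Proof* By translation, assume $\bar x=0_n$ and $f(\bar x)=0_p$. Take $\delta,\Lambda,\mathcal V$ from Definition 2. Write $m:=m_\delta$ and $M_\delta(\lambda,v)=\{s(\lambda,v)\}$, and let $K>0$ be a Lipschitz constant of $s$. Shrink $O$, and then $\Lambda$ and $\mathcal V$, so that $s(\Lambda\times\mathcal V)\subseteq O\subseteq\mathbb B[0_n;\delta]$. By Lemma 1 in case (a), and by assumption in case (b),

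$$
\text{each } f_i \text{ is lower semicontinuous relative to } dom\,f \text{ at every point } s(\lambda,v). \tag{3}
$$

Choose $r\in(0,1/p)$ with $Q:=\bar\lambda+[0,r]^p\subseteq\Lambda$, and consider the compact set

$$
\Gamma:=\{\lambda\in Q:\ \lambda_i=\bar\lambda_i\ \text{ and }\ \lambda_j=\bar\lambda_j+r\ \text{ for some } i,j\}.
$$

No $\lambda\in\Gamma$ is a multiple of $\bar\lambda$. The uniqueness of $\bar\lambda$ therefore gives $m(\lambda,0_n)<0=m(\bar\lambda,0_n)$ on $\Gamma$. Since $m$ is continuous and (3) applies at $0_n=s(\bar\lambda,0_n)$, there are $c,\epsilon>0$ such that, whenever $\|C\|<\epsilon$, we have $C^TQ\subseteq\mathcal V$ and

$$
m(\lambda,C^T\lambda)-m(\bar\lambda,C^T\bar\lambda)\le-c,\qquad\forall\lambda\in\Gamma, \tag{4}
$$

$$
f_i(x)-(Cx)_i\ge-c,\qquad\forall i,\ \ \forall x\in X_\delta\cap\epsilon\mathbb B_n. \tag{5}
$$

We claim that

$$
\|C\|<\epsilon,\quad x\in M_{\delta,f}(C)\cap\epsilon\mathbb B_n\quad\Longrightarrow\quad x=s(\lambda,C^T\lambda)\ \text{ for some }\lambda\in Q. \tag{6}
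$$

*Proof of the claim.* Put $G(z):=(f(z)-Cz)-(f(x)-Cx)$ and

$$
\varphi(\lambda):=\min_{z\in X_\delta}\langle\lambda,G(z)\rangle=m(\lambda,C^T\lambda)-\langle\lambda,f(x)-Cx\rangle,\qquad\lambda\in Q. \tag{7}
$$

This function is continuous and positively homogeneous, and it is nonpositive because $G(x)=0_p$. By (4) and (5),

$$
\varphi(\lambda)-\varphi(\bar\lambda)\le-c+prc<0,\qquad\forall\lambda\in\Gamma. \tag{8}
$$

Let $\lambda$ maximize $\varphi$ over $Q$. Multiplying $\lambda$ by $\max_i\bar\lambda_i/\lambda_i\le1$ keeps it in $Q$ and does not decrease $\varphi$. So we may assume that $\lambda_i=\bar\lambda_i$ for some $i$. By (8) we have $\lambda\notin\Gamma$, and hence $\lambda_j<\bar\lambda_j+r$ for every $j$.

Fix $j$. For small $t>0$ the weight $\lambda^t:=\lambda+te_j$ lies in $Q$, and $y_t:=s(\lambda^t,C^T\lambda^t)$ satisfies

$$
\varphi(\lambda)\ \ge\ \varphi(\lambda^t)\ =\ \langle\lambda,G(y_t)\rangle+tG_j(y_t)\ \ge\ \varphi(\lambda)+tG_j(y_t). \tag{9}
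$$

Thus $G_j(y_t)\le0$. As $t\downarrow0$, the points $y_t$ tend to $y:=s(\lambda,C^T\lambda)$, and (3) gives $G_j(y)\le0$. This holds for every $j$, so $y=x$ by the strict efficiency of $x$. The claim follows.

Now let $\|D\|<\epsilon$. For every $\lambda\in Q$, the point $s(\lambda,D^T\lambda)$ belongs to $M_{\delta,f}(D)$, since any other point that is at least as good in all perturbed objectives would be a second minimizer of the weighted sum. In particular, $M_{\delta,f}(D)\ne\emptyset$ and $\bar x\in M_{\delta,f}(0_{p\times n})$. For $C$, $x$ and $\lambda$ as in (6),

$$
\|x-s(\lambda,D^T\lambda)\|\le K\|(C-D)^T\lambda\|\le K\|\lambda\|\,\|C-D\|.
$$

As $\|\lambda\|\le1+pr<2$, inclusion (2) holds with $L=2K$, $\mathcal U=\epsilon\mathbb B_n$ and $\mathcal W=\{C:\|C\|<\epsilon\}$. □

The first example is covered by Theorem 1 but not by [9, Theorem 5].

*Example 1* Let $f(x):=(x-x^2,\,-x+3x^2)$ on $\mathbb R$, and let $\bar x:=0$. The objective of $\mathcal P(\lambda,v)$ is

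$$
(\lambda_1-\lambda_2-v)x+(3\lambda_2-\lambda_1)x^2 .
$$

For $v=0$, the only $\lambda\in\Delta^2_>$ that makes $\bar x$ locally optimal is $\bar\lambda=(\frac12,\frac12)$. Near $(\bar\lambda,0)$, the unique minimizer is $(v-\lambda_1+\lambda_2)/(6\lambda_2-2\lambda_1)$. This point and the optimal value are smooth in $(\lambda,v)$, so $\bar x$ is full-stable. By case (b) it is L-stable, although $f_1$ is strictly concave.

The second example shows that the requirement "(a) or (b)" cannot be deleted.

*Example 2* On $\mathbb R^2$, define

$$
f(u,0):=(u+u^2,\,-u+u^2)\quad(u\in\mathbb R),\qquad f(0,t):=(-1,3)\quad(t>0),
$$

and let both objectives equal $+\infty$ elsewhere. Again $\bar\lambda=(\frac12,\frac12)$ is the only normalized positive weight for $\bar x:=0_2$. Take $\delta=1$ and $(\lambda,v)$ near $(\bar\lambda,0_2)$. The objective of $\mathcal P(\lambda,v)$ is positive at the points $(0,t)$ with $0<t\le1$, and it is a strictly convex quadratic on the horizontal axis. As in Example 1, $\bar x$ is full-stable.

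Now let $\delta>0$ be arbitrary, and set $C_\eta(u,t):=(\eta t,-\eta t)$ for $\eta>0$. On the vertical ray the perturbed values $(-1-\eta t,\,3+\eta t)$ are pairwise incomparable, while on the horizontal axis the first objective is at least $-\frac14$. Hence $(0,t)\in M_{\delta,f}(C_\eta)$ for all $t\in(0,\delta]$. Without perturbation, all points of the ray have the same value, so $M_{\delta,f}(0_{2\times2})$ lies in the horizontal axis. For a fixed small $t$, inclusion (2) would give $t\le L\|C_\eta\|$, which fails as $\eta\downarrow0$. Thus $\bar x$ is not L-stable.
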